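# CERTIFYING ENTIRE REASONING TRAJECTORIES: MARGIN-FREE CHAIN-OF-THOUGHT STABILITY UNDER INPUT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent certificate shows that a greedy chain-of-thought (CoT) prefix survives a local input perturbation if every decision margin along it is large enough. One near-tie ends the guarantee. We remove both the margin condition and the limit on prefix length. For any fixed Lipschitz Transformer with bounded embeddings and causal dot-product attention, we give a seeded decoder that always selects a token within $\gamma$ of the top logit. With high probability, its entire infinite output on an $n$-token prompt is unchanged by all perturbations within a position-weighted budget of order $\gamma n$. The perturbation may depend on the seed and affect many positions. For exact sampling at temperature $T$, we obtain the same guarantee with a budget of order $T\sqrt n$. Both orders are optimal. Changing the decoder is necessary: ordinary greedy decoding and token-by-token sampling can have infinite-horizon radius zero. We also sharpen the existing certificate for ordinary greedy decoding.

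## 1 INTRODUCTION

A CoT trajectory feeds each decision into all later ones, so a single changed token can redirect it. Anonymous (2026) gives a condition that excludes such a change. For an $L$-layer model and a prompt of length $n$, the first $K$ greedy tokens survive every perturbation of norm at most $\varepsilon$ at position $i<n$ if

$$\varepsilon<c\min_{0\le t<K}\frac{m_t\,(n+t-1)}{R_i(n+t)^{L-1}},\qquad R_i(j)=1+\log\frac{j-1}{i}.\tag{1}$$

Here $m_t$ is the gap between the two largest clean logits at step $t$.

The worst-case decay rate behind Equation 1 cannot be improved (Qiao et al., 2026; Xiang, 2026). The remaining weakness is the minimum over steps. The radius is set by the closest decision, is known only after generation, and can tend to zero as $K$ grows.

**Research question.** *Can a whole reasoning trajectory, of any length and with any margins, be certified at a positive radius?*

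We answer yes, provided the decoder uses a random seed in a suitable way. We measure perturbations at positions $i<n$ by

$$\|\boldsymbol\delta\|_R=\sum_{i<n}R_i(n)^{L-1}\|\boldsymbol\delta_i\|_2 .$$

**Theorem 1.1** (Informal trajectory certificate; formalized in Section 3.3)**.** *Fix a Transformer with dot-product attention. There are seeded decoders such that, for each prompt, with probability at least $1-\eta$ over the seed, the entire infinite trajectory is the same for all perturbations satisfying*

$$\|\boldsymbol\delta\|_R\le\begin{cases}c\,\eta\,\gamma\,n,&\text{greedy decoding up to logit tolerance }\gamma,\\[3pt] c\,\eta\,T\sqrt{n/\log(2/\eta)},&\text{exact sampling at temperature }T.\end{cases}$$

*The constant $c>0$ depends only on the model. The first budget is optimal up to a constant factor, and the second up to $O(\sqrt{\log(2/\eta)})$.*

For one position, the first line reads $\varepsilon\le c\eta\gamma n/R_i(n)^{L-1}$. Up to the model constant, this is the radius that Equation 1 gives for the *first token*, with $\eta\gamma$ in place of its margin. It now covers every token.

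Our contributions are:

- We certify infinite near-greedy trajectories without margins. The radius is computed before generation and covers a constant fraction of adversarial token substitutions.
- We certify infinite sampled trajectories without changing the model's output distribution.
- We prove matching lower bounds and show that standard decoders admit no such certificates.
- For ordinary greedy decoding, we give a propagation coefficient that never exceeds the one behind Equation 1 and has sharper dependence on attention concentration.

## 2 RELATED WORK

**Propagation analysis and robustness guarantees.** Hahn (2020), Barbero et al. (2024) and Pasten et al. (2025) bound the effect of changing a few tokens. Chowdhury (2026) computes the influence kernel of uniform causal attention. Qiao et al. (2026) prove the tight single-token rate $\log^{L-1}(n)/n$. Xiang (2026) proves a corresponding bound for whole prompts, and observes that the resulting stepwise total-variation bounds are not summable.

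Such estimates give identical tokens only when combined with a margin, as in classifier verification (Tsuzuku et al., 2018; Shi et al., 2020). The closest work is Anonymous (2026), from which we take the model, conditions A1–A4, the factor $R_i$ and the method of comparison recurrences. Like randomized smoothing (Cohen et al., 2019), our main results certify a modified prediction procedure.

**Stability from shared randomness.** Rounding with a random offset is a standard way to stabilize an approximate computation (Saks and Zhou, 1999; Impagliazzo et al., 2022). Shared rejection sampling and exponential races couple nearby distributions (Kleinberg and Tardos, 2002; Holenstein, 2009; Li and Anantharam, 2021). Daliri et al. (2024) apply such couplings to language models one token at a time. Polynomial expansions of attention appear in fast algorithms (Alman and Song, 2023). The role of square-summable errors in comparing infinite sequences goes back to Kakutani (1948).

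We use all of these ideas. What we add is agreement over an infinite horizon, simultaneously for a whole perturbation set, at the optimal radius.

## 3 ROBUSTNESS GUARANTEES FOR ENTIRE COT TRAJECTORIES

We first bound how a perturbation spreads through the prompt. We then compress the prompt into a summary that controls all future logits. One rounding decision on this summary replaces the infinitely many token decisions.

### 3.1 Notation and Problem Setup

**Model.** Let $\mathcal X\subset\mathbb R^d$ contain the layer-zero state of every token at every position. Sequences in $\mathcal X$ are called *admissible*. Each layer has $H$ heads and computes

$$\mathbf b^{(\ell)}_{j,h}=\sum_{w<j}\alpha^{(\ell)}_{j,w,h}\mathbf V^{(\ell)}_h\mathbf h^{(\ell-1)}_w,\qquad \mathbf h^{(\ell)}_j=f_\ell\big(\mathbf h^{(\ell-1)}_j,\mathbf b^{(\ell)}_{j,1},\dots,\mathbf b^{(\ell)}_{j,H}\big).$$

The weights are the softmax of scores $s_{j,w}$ over $w<j$, and head outputs vanish at $j=1$. At step $t\ge0$, the logits $\mathbf z_t$ over a finite vocabulary are a function of $\mathbf h^{(L)}_{n+t}$. This function is $C_{\rm out}$-Lipschitz from $\ell_2$ to $\ell_\infty$. We treat termination as an ordinary token and let generation continue forever. Arithmetic is exact.

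**Perturbations.** A prompt is $\mathbf X\in\mathcal X^n$ with $n\ge2$. All perturbations satisfy $\boldsymbol\delta_n=\mathbf 0$ and $\mathbf X+\boldsymbol\delta\in\mathcal X^n$. Let $\mathcal U(\beta)$ contain those with $\|\boldsymbol\delta\|_R\le\beta$. Let $\mathcal U_i(\varepsilon)$ contain those supported at $i$ with $\|\boldsymbol\delta_i\|_2\le\varepsilon$.

**Decoders.** A seeded decoder $\mathsf D$ maps a prompt and a seed $\mathsf S$ to tokens $r_0,r_1,\dots$.

- It is **$\gamma$-greedy** if $\mathbf z_t(r_t)\ge\max_v\mathbf z_t(v)-\gamma$ for every prompt, seed and step. These are the original model's logits, so the decoder makes the greedy choice whenever the margin exceeds $\gamma$.
- It is **exact at temperature $T$** if, for every prompt, its output has the autoregressive law with conditionals $p_t=\operatorname{softmax}(\mathbf z_t/T)$.
- It is **$(\beta,\eta)$-stable** if, for every prompt $\mathbf X$ of length $n$,

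$$\Pr_{\mathsf S}\big[\mathsf D(\mathbf X+\boldsymbol\delta,\mathsf S)=\mathsf D(\mathbf X,\mathsf S)\ \text{ for all }\boldsymbol\delta\in\mathcal U(\beta)\big]\ge1-\eta .$$

Thus the clean prompt is fixed before the seed is drawn, while the perturbation may be chosen afterwards.

### 3.2 Propagation of Input Perturbations

**Propagation conditions.** We require the following for admissible sequences of all lengths.

- **A1.** The change in $f_\ell$ is at most $L_\ell$ times the sum of the Euclidean changes in its arguments.
- **A2.** Hidden states have norm at most $M$, and value matrices have operator norm at most $B_V$.
- **A3.** Scores are $L_s$-Lipschitz in the query state and in the key state.
- **A4.** Along the segment between the score vectors of any two runs, every weight at position $j\ge2$ is at most $c_\alpha/(j-1)$, where $c_\alpha\ge1$.

Our efficient decoders also use the form of the scores.

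- **A5.** In each head, $s_{j,w}=\langle\mathbf q_j(\mathbf h_j),\mathbf k_w(\mathbf h_w)\rangle$. The maps $\mathbf q_j,\mathbf k_w$ take values in $\mathbb R^{d_k}$. They are bounded and Lipschitz on the ball of radius $M$, uniformly in position.

Given A2, condition A5 implies A3 and A4. All five hold for a fixed model with bounded $\mathcal X$, Lipschitz updates and dot-product attention, with or without rotary encodings. Constants $c,C>0$, with or without subscripts, depend only on the model. They never depend on the prompt, $n,i,t,\gamma,T$ or $\eta$.

Put

$$a_\ell=L_\ell(1+HB_VML_s),\qquad b_\ell=L_\ell HB_V(1+2ML_s),\qquad\Gamma_\ell=\prod_{r\le\ell}(a_r+b_r).$$

Let $\mathcal P_j$ be the set of probability vectors on $\{1,\dots,j-1\}$ with entries at most $c_\alpha/(j-1)$. Starting from $u^{(0)}_{j,i}=\mathbf 1_{\{j=i\}}$, define

$$u^{(\ell)}_{j,i}=a_\ell u^{(\ell-1)}_{j,i}+b_\ell\max_{\pi\in\mathcal P_j}\sum_{w<j}\pi_wu^{(\ell-1)}_{w,i},\tag{2}$$

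with the last term omitted at $j=1$. Finally, set $i_*=\max(i,c_\alpha)$ and

$$\Psi_k(i,j)=\frac{c_\alpha}{i_*}F_k\Big(\frac{c_\alpha^{k-1}i_*}{j-1}\Big),\qquad F_k(x)=\begin{cases}x\sum_{r=0}^{k-1}\log^r(1/x)/r!,&0<x\le1,\\1,&x>1.\end{cases}$$

**Theorem 3.1** (Perturbation propagation)**.** *Assume A1–A4. Two runs with a common continuation satisfy $\|\Delta\mathbf h^{(\ell)}_j\|_2\le\sum_iu^{(\ell)}_{j,i}\|\boldsymbol\delta_i\|_2$. For $j>i$ and $\ell\ge1$,*

$$u^{(\ell)}_{j,i}\le\Gamma_\ell\Psi_\ell(i,j)\le\Gamma_\ell\min\Big\{\frac{c_\alpha}{i_*},\ \frac{c_\alpha^\ell R_i(j)^{\ell-1}}{j-1}\Big\}.\tag{3}$$

**Corollary 3.2** (Ordinary greedy decoding)**.** *Under A1–A4, every perturbation in $\mathcal U_i(\varepsilon)$ preserves the first $K$ greedy tokens if*

$$\varepsilon<\min_{0\le t<K}\frac{m_t}{2C_{\rm out}\,u^{(L)}_{n+t,i}}.$$

The recurrence of Anonymous (2026) has a larger $a_\ell$ and replaces every $\pi_w$ by its cap, so Corollary 3.2 is never weaker. Using the fact that the weights sum to one gives the horizon-free coefficient $\Gamma_Lc_\alpha/i$. This is linear in $c_\alpha$, whereas the earlier coefficient has degree $L$. Appendix A.1 contains the proofs.

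### 3.3 Trajectory Stability Certificates

**Prompt summary.** Assume A5. Rescale keys and queries inversely so that $\|\mathbf k_w\|_\infty\le1/2$. For each layer, head and multi-index $\nu\in\mathbb N_0^{d_k}$, define

$$\mu_\nu(\mathbf X)=\sum_{w<n}\mathbf k_w^\nu\,(1,\mathbf v_w),$$

where $\mathbf k_w,\mathbf v_w$ are that head's keys and values. Let $\mu(\mathbf X)$ collect all these numbers. A scalar coordinate $\kappa$ belonging to $\nu$ receives the weight $\omega_\kappa=(1+|\nu|)2^{-|\nu|}\le1$. These weights are summable.

A bounded array $\xi$ of the same shape defines a *surrogate* model on positions $j\ge n$. Each head returns $\mathbf y_j/Z_j$, where

$$(Z_j,\mathbf y_j)=\sum_\nu\frac{\mathbf q_j^\nu}{\nu!}\,\xi_\nu+\sum_{n\le w<j}e^{\langle\mathbf q_j,\mathbf k_w\rangle}(1,\mathbf v_w).\tag{4}$$

The surrogate computes queries, keys and values from its own states. It projects those states onto the ball of radius $M$ after each layer. For $\xi=\mu(\mathbf X)$, the exponential series shows that it equals the original model.

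For a grid width $g>0$, draw one offset $\theta$ uniformly from $[1/4,3/4]$ and set

$$\widehat\mu_\kappa=g\Big\lfloor\frac{\mu_\kappa}{g}+\theta\Big\rfloor,\qquad\rho=\frac g{C_0}\inf_\kappa\frac{\operatorname{dist}(\mu_\kappa/g+\theta,\mathbb Z)}{\omega_\kappa}.\tag{5}$$

Here $C_0$ is the constant of Lemma A.2. For $g\le n$, computing $\widehat\mu$ and $\rho$ requires only $O((1+\log(n/g))^{d_k})$ coordinates.

**Certified trajectories under near-greedy decoding.** Take $g=c'\gamma n$ for a small model constant $c'$. Decode greedily, with fixed tie-breaking, from the surrogate defined by $\widehat\mu$.

**Theorem 3.3** (Margin-free trajectory certificate)**.** *Assume A1–A5 and $0<\gamma\le1$. This decoder is $\gamma$-greedy. Every perturbation with $\|\boldsymbol\delta\|_R<\rho$ preserves its entire output. For every $\eta\in(0,1)$, it is $(\beta,\eta)$-stable with*

$$\boxed{\beta=c\,\eta\,\gamma\,n.}$$

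In the three views of Anonymous (2026), the certified prefix length is infinite, and the certified radius at position $i$ is $\rho/R_i(n)^{L-1}$. For $L\ge2$, the positions certified at budget $\varepsilon$ are those with

$$i>(n-1)\exp\big[1-(\rho/\varepsilon)^{1/(L-1)}\big].$$

**Certified trajectories under exact sampling.** Sampling from the surrogate would change the output law. We instead use the surrogate to propose blocks of tokens, and correct them by rejection. Block $k\ge0$ consists of the steps with $2^kn\le n+t<2^{k+1}n$. In each block, repeat the following trial until it accepts.

1. Set $\Lambda=0$.
2. Go through the steps of the block. If $\Lambda\le1$, draw a token $v$ from the surrogate conditional $\widehat p_t$ and add $\log(p_t(v)/\widehat p_t(v))$ to $\Lambda$. If $\Lambda>1$, draw from $p_t$ and leave $\Lambda$ unchanged.
3. Draw $U$ uniformly from $[0,1]$ and accept if $\log U\le\Lambda-2$.

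The seed supplies $\theta$ and an independent uniform variable for each block, trial and draw. We use $g=c'T\sqrt{n/\log(2/\eta)}$ for a small model constant $c'$.

**Theorem 3.4** (Exact-sampling trajectory certificate)**.** *Let $0<T\le1$ and $0<\eta<1$.*

*(a) Under A1–A5, this decoder is exact at temperature $T$ and $(\beta,\eta)$-stable with*

$$\boxed{\beta=c\,\eta\,T\sqrt{n/\log(2/\eta)}.}$$

*After processing the prompt, it produces $K$ tokens using at most $e^2(2K+n)$ expected decoding steps of each of the model and the surrogate.*

*(b) Under A1–A4 alone, there is an exact decoder with the following property. For every prompt and $i<n$, with probability at least $1-\eta$, all perturbations in $\mathcal U_i(\varepsilon)$ preserve its entire output, where $\varepsilon=c\eta T\sqrt n/R_i(n)^{L-1}$. This decoder takes time exponential in the block length.*

**Remark 1** (Token substitutions)**.** Replacing any $s$ tokens before position $n$ gives

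$$\|\boldsymbol\delta\|_R\le2M\int_0^s\big(1+\log(n/x)\big)^{L-1}dx\le Cs\big(1+\log(n/s)\big)^{L-1}.$$

For fixed $\gamma,T,\eta$, Theorem 3.3 therefore covers $\Omega(n)$ adversarial substitutions. Theorem 3.4(a) covers $\Omega(\sqrt n/\log^{L-1}n)$.

## 4 TIGHTNESS OF THE CERTIFICATES

We examine two questions through explicit models. Proofs are in Appendix B.

- **RQ1.** Can the propagation bound or the certified budgets be improved?
- **RQ2.** Could a better analysis certify the standard decoders?

### 4.1 Position and Magnitude

The *averaging model* has one head, scalar states, $\mathcal X=[-1,1]$, $\mathbf V=1$, $f_\ell(u,b)=u+b$ and uniform attention. Its two tokens are both embedded as zero, and its logits are $(h^{(L)},0)$. It satisfies A1–A5 with $\Gamma_L=2^L$.

**Theorem 4.1** (Matching lower bounds)**.**

*(a) For each $i$ and $c_\alpha\ge1$, the averaging model can be given position-dependent scores satisfying A4 such that a perturbation at $i$ has $|\Delta h^{(L)}_j|\ge16^{-L}\Psi_L(i,j)|\delta_i|$ for all $j>i$.*

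*(b) If $0<\gamma\le1/2$ and $\eta<1$, every $(\beta,\eta)$-stable $\gamma$-greedy decoder for the averaging model has $\beta\le C\eta\gamma n$.*

*(c) For every exact decoder for the averaging model and every entrywise nonnegative perturbation $\boldsymbol\delta$, the outputs on $\mathbf 0$ and $\boldsymbol\delta$ differ with probability at least $c\min\{1,\|\boldsymbol\delta\|_R/(T\sqrt n)\}$.*

Part (a) shows that $\Gamma_L\Psi_L$ is attained within a factor $32^L$, uniformly in $i,j,c_\alpha$. Part (c) applies to each position separately, so the weights in $\|\cdot\|_R$ are also sharp.

### 4.2 Standard Decoders

Call a decoder *token-by-token* if $r_t$ is a function of the prompt, the previous tokens and a fresh independent seed for step $t$. The usual inverse-CDF and Gumbel samplers have this form.

**Proposition 4.2** (Zero infinite-horizon radius)**.**

*(a) There is a one-layer model satisfying A1–A5 such that, for every token prompt, $i<n$ and $\varepsilon>0$, some perturbation in $\mathcal U_i(\varepsilon)$ changes the ordinary greedy trajectory.*

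*(b) For every exact token-by-token decoder for the averaging model and every nonzero $\boldsymbol\delta\ge0$, the outputs on $\mathbf 0$ and $\boldsymbol\delta$ differ almost surely.*

## 5 CONCLUSION

Small margins and long horizons do not prevent exact certification. With an arbitrarily small logit tolerance, or with exact sampling in blocks, a whole trajectory can be certified at a budget of optimal order.

These are worst-case results for a fixed model, and we report no experiments. Our constants grow exponentially with depth, key dimension and score bound, so we do not claim useful numerical radii for current language models. Sliding windows and unbounded positional biases fall outside our conditions.

## A PROOFS OF THE ROBUSTNESS GUARANTEES

### A.1 Hidden-State Propagation

**Lemma A.1** (One head)**.** *Consider two sequences of head inputs of norm at most $M$ that satisfy A3, with differences of norm $e_w$. Let $\bar\alpha_w$ be the attention weight averaged along the segment between their score vectors. Then*

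$$\|\Delta\mathbf b_j\|_2\le B_VML_s\,e_j+B_V(1+2ML_s)\sum_{w<j}\bar\alpha_we_w .$$

*Proof.* Interpolate scores and values linearly. The derivative of $\mathbf b=\sum_w\alpha_w\mathbf v_w$ is

$$\sum_w\alpha_w\Delta\mathbf v_w+\sum_w\alpha_w\Delta s_{j,w}(\mathbf v_w-\mathbf b).$$

We have $\|\Delta\mathbf v_w\|_2\le B_Ve_w$ and $|\Delta s_{j,w}|\le L_s(e_j+e_w)$. For the $e_w$ terms, use $\|\mathbf v_w-\mathbf b\|_2\le2B_VM$. For the $e_j$ term, use

$$\sum_w\alpha_w\|\mathbf v_w-\mathbf b\|_2\le\Big(\sum_w\alpha_w\|\mathbf v_w\|_2^2\Big)^{1/2}\le B_VM.$$

Integrating gives the claim. □

*Proof of Theorem 3.1.* Write $e^{(\ell)}_j=\|\Delta\mathbf h_j^{(\ell)}\|_2$. Lemma A.1 and A1 give

$$e_j^{(\ell)}\le a_\ell e_j^{(\ell-1)}+b_\ell\sum_{w<j}\pi_we_w^{(\ell-1)},$$

where $\pi$ is the average of $\bar\alpha$ over heads. By A4, $\pi\in\mathcal P_j$. The first claim follows by induction on $\ell$.

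Fix $i$, and let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The product $U_1\cdots U_k$ has distribution function $F_k$, because its negative logarithm has a Gamma law. Define

$$\psi_k(x)=\frac{c_\alpha}{i_*}\Pr\big[xU_1\cdots U_k\le c_\alpha^{k-1}i_*\big],\qquad x\ge0 .$$

Then $\Psi_k(i,j)=\psi_k(j-1)$. This function is nonincreasing in $x$ and nondecreasing in $k$. Moreover,

$$\psi_1(x)=\frac{c_\alpha}{\max(x,i_*)},\qquad\psi_{k+1}(x)=\mathbb E\,\psi_k(xU/c_\alpha).\tag{6}$$

Let $P_1,\dots,P_k$ be strictly lower triangular matrices whose $j$th rows lie in $\mathcal P_j$. We claim that

$$(P_k\cdots P_1)(j,i)\le\psi_k(j-1).\tag{7}$$

The left side vanishes for $j\le i$. For $k=1$ and $j>i$, it is at most $\min\{1,c_\alpha/(j-1)\}=\psi_1(j-1)$.

For the inductive step, let $\varphi$ equal $P_{k+1}(j,w)$ on $(w-2,w-1]$ for $2\le w<j$, and zero elsewhere. The term $w=1$ contributes nothing, so

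$$(P_{k+1}\cdots P_1)(j,i)\le\int_0^\infty\varphi\,\psi_k\le\frac{c_\alpha}{j-1}\int_0^{(j-1)/c_\alpha}\psi_k=\psi_{k+1}(j-1).$$

The middle inequality holds because $\varphi\le c_\alpha/(j-1)$, $\int\varphi\le1$ and $\psi_k$ is nonincreasing. This proves Equation 7.

The maximizers in Equation 2 form matrices of this kind, with

$$u^{(\ell)}_{j,i}=[(a_\ell I+b_\ell P_\ell)\cdots(a_1I+b_1P_1)](j,i).$$

Expanding the product and applying Equation 7 gives $u^{(\ell)}_{j,i}\le\Gamma_\ell\Psi_\ell(i,j)$ for $j>i$.

Finally, $F_k\le1$, and $F_k(y)/y$ is nonincreasing. With $y=c_\alpha^{k-1}i_*/(j-1)\ge i/(j-1)$, we obtain

$$\Psi_k(i,j)=\frac{c_\alpha^k}{j-1}\frac{F_k(y)}y\le\frac{c_\alpha^k}{j-1}\sum_{r<k}\frac{(R_i(j)-1)^r}{r!}\le\frac{c_\alpha^kR_i(j)^{k-1}}{j-1}.\tag{8}$$

This completes Equation 3. □

*Proof of Corollary 3.2.* While the prefixes agree, every logit changes by less than $m_t/2$. The next tokens therefore agree, and induction on $t$ finishes the proof. □

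### A.2 The Prompt Summary

Assume A1–A5 in this subsection.

**Lemma A.2** (Sensitivity of the summary)**.** *There is a constant $C_0$ such that $|\mu_\kappa(\mathbf X+\boldsymbol\delta)-\mu_\kappa(\mathbf X)|\le C_0\,\omega_\kappa\|\boldsymbol\delta\|_R$ for every coordinate $\kappa$.*

*Proof.* Keys in $[-1/2,1/2]^{d_k}$ satisfy

$$|\mathbf k^\nu|\le2^{-|\nu|},\qquad|\mathbf k^\nu-\widetilde{\mathbf k}^\nu|\le|\nu|2^{1-|\nu|}\|\mathbf k-\widetilde{\mathbf k}\|_\infty .$$

Keys and values are bounded Lipschitz functions of the states. Hence a coordinate in layer $\ell$ changes by at most $C\omega_\kappa\sum_{w<n}e_w^{(\ell-1)}$.

By Theorem 3.1, it suffices to show $\sum_{w<n}u^{(\ell-1)}_{w,i}\le CR_i(n)^{L-1}$. For $\ell=1$ this sum is one. For $\ell\ge2$, Equation 3 bounds it by

$$\Gamma_{\ell-1}+CR_i(n)^{\ell-2}\sum_{i<w<n}\frac1{w-1}\le C'R_i(n)^{\ell-1}.\qquad\square$$

**Lemma A.3** (Rounding)**.** *We have $\|\widehat\mu-\mu\|_\infty\le g$. Every perturbation with $\|\boldsymbol\delta\|_R<\rho$ leaves $\widehat\mu$ unchanged. For every $\beta>0$, $\Pr_\theta[\rho\le\beta]\le C\beta/g$.*

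*Proof.* The first claim is immediate. If $\|\boldsymbol\delta\|_R<\rho$, Lemma A.2 shows that each $\mu_\kappa/g+\theta$ moves by less than its distance to $\mathbb Z$. This proves the second.

Next, $|\mu_\kappa|\le Cn2^{-|\nu|}$. A coordinate with $|\mu_\kappa|\le g/8$ rounds to zero and has distance at least $1/8$ in Equation 5. If also $\omega_\kappa<1/4$, its ratio exceeds $1/2$, whereas coordinates with $\nu=0$ have ratio at most $1/2$. So the infimum is attained, and for $g\le n$ only degrees $|\nu|\le C(1+\log(n/g))$ matter.

For any real $y$, $\Pr[\operatorname{dist}(y+\theta,\mathbb Z)\le x]\le4x$. A union bound gives

$$\Pr[\rho\le\beta]\le\frac{4C_0\beta}g\sum_\kappa\omega_\kappa.\qquad\square$$

For $j\ge n$, write $\phi(j)=(1+\log(j/n))^{L-1}/j$. Note that $\phi(j)\le C/n$.

**Lemma A.4** (The summary controls all future logits)**.** *There are constants $c_0,C_1$ with the following property. If $D=\|\xi-\mu(\mathbf X)\|_\infty\le c_0n$, the surrogate defined by $\xi$ is well defined. On every continuation, its logits satisfy*

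$$\|\mathbf z_t^\xi-\mathbf z_t\|_\infty\le C_1D\,\phi(n+t).$$

*Proof.* We induct over layers. Let $e_j^{(\ell)}$ now denote the distance between surrogate and true states at $j\ge n$. These distances vanish at layer zero.

Fix a head. Let $(Z^\circ,\mathbf y^\circ)$ be the right side of Equation 4 evaluated on the surrogate states, but with $\mu(\mathbf X)$ in place of $\xi$. Then $\mathbf b^\circ=\mathbf y^\circ/Z^\circ$ is an ordinary softmax head. Its inputs are the true states before position $n$ and the surrogate states from $n$ onward. All these inputs have norm at most $M$, so the scores are bounded. Consequently $Z^\circ\ge cj$ and $\|\mathbf b^\circ\|_2\le B_VM$. Lemma A.1 bounds the distance from $\mathbf b^\circ$ to the true head output by

$$C\Big(e_j^{(\ell-1)}+\frac1j\sum_{n\le w<j}e_w^{(\ell-1)}\Big).$$

Replacing $\mu(\mathbf X)$ by $\xi$ changes each coordinate of $(Z^\circ,\mathbf y^\circ)$ by at most

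$$D\sum_\nu\frac{|\mathbf q_j^\nu|}{\nu!}=De^{\|\mathbf q_j\|_1}\le CD .$$

For small $c_0$ this gives $Z_j\ge Z^\circ/2>0$, and

$$\Big\|\frac{\mathbf y_j}{Z_j}-\mathbf b^\circ\Big\|_2=\frac{\|(\mathbf y_j-\mathbf y^\circ)-(Z_j-Z^\circ)\mathbf b^\circ\|_2}{Z_j}\le\frac{CD}j .$$

Projection onto the ball is nonexpansive and fixes the true state. By A1,

$$e_j^{(\ell)}\le C\Big(e_j^{(\ell-1)}+\frac1j\sum_{n\le w<j}e_w^{(\ell-1)}+\frac Dj\Big).$$

Since $\sum_{n\le w<j}1/w\le1+\log(j/n)$, induction gives $e_j^{(\ell)}\le CD(1+\log(j/n))^{\ell-1}/j$. Now apply the output map. □

### A.3 Near-Greedy Decoding

*Proof of Theorem 3.3.* Choose $c'$ so that $g=c'\gamma n$ satisfies $g\le c_0n$ and $2C_1g\sup_j\phi(j)\le\gamma$. By Lemmas A.3 and A.4, every surrogate logit is within $\gamma/2$ of the true logit, at every step. The decoder is therefore $\gamma$-greedy.

Its output depends on the prompt only through $n$, the layer-zero state at position $n$, and $\widehat\mu$. None of these changes when $\|\boldsymbol\delta\|_R<\rho$. Finally, $\Pr[\rho\le\beta]\le C\beta/g\le\eta$ when $\beta=c\eta\gamma n$ and $c$ is small. □

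### A.4 Uniform Control of Likelihood Ratios

We use the maximal Azuma–Hoeffding inequality (Hoeffding, 1963). If the increments of a martingale started at zero lie, conditionally on the past, in intervals of deterministic lengths $2x_t$, then its maximum absolute value exceeds $y$ with probability at most $2\exp(-y^2/(2\sum_tx_t^2))$. The second part of the next lemma follows the chaining method of Dudley (1967).

**Lemma A.5.** *Consider positive next-token rules $p^\xi$ on a finite block, indexed by a space with metric $\mathsf d$. Suppose that, for every history and token $v$,*

$$|\log p_t^\xi(v)-\log p_t^{\xi'}(v)|\le\lambda_t\,\mathsf d(\xi,\xi').$$

*Put $\sigma^2=\sum_t\lambda_t^2$. Suppose all indices lie within distance $g$ of an index $\xi_*$, where $g\sigma\le1$. Draw the block from $p^{\xi_*}$, and let $\Lambda_t^\xi$ be the running log-likelihood ratio of $p^\xi$ to $p^{\xi_*}$. Then the following hold for $x\ge0$.*

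*(i) $\Pr[\max_t|\Lambda_t^\xi-\Lambda_t^{\xi'}|>(2+x)\sigma\,\mathsf d(\xi,\xi')]\le2e^{-x^2/2}$.*

*(ii) Let $\mathcal F$ lie within distance $D$ of $\xi_0\in\mathcal F$. Suppose that for each $m\ge1$ it contains a $2^{-m}D$-net $N_m$ with $\log|N_m|\le A(m+1)^A$. Then*

$$W=\sup_{\xi\in\mathcal F}\max_t|\Lambda_t^\xi-\Lambda_t^{\xi_0}|$$

*satisfies $\Pr[W>C_AD\sigma(1+x)]\le2e^{-x^2/2}$, where $C_A$ depends only on $A$.*

*Proof.* (i) Fix a step and a history. Write $p,p',p_*$ for the three conditionals, and put $\zeta=\log(p/p')$. Then $|\zeta|\le\lambda_t\mathsf d$, where $\mathsf d=\mathsf d(\xi,\xi')$. Also,

$$\|p_*-p\|_1=2\sum_vp_*(v)\big(1-p(v)/p_*(v)\big)_+\le2g\lambda_t,$$

and likewise for $p'$. Nonnegativity of relative entropy gives $\mathbb E_{p'}\zeta\le0\le\mathbb E_p\zeta$. Hence $|\mathbb E_{p_*}\zeta|\le2g\lambda_t^2\mathsf d$. The accumulated drift is at most $2g\sigma^2\mathsf d\le2\sigma\mathsf d$. Apply Azuma–Hoeffding to the centered increments.

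(ii) Put $N_0=\{\xi_0\}$. Link each point of $N_m$ to a point of $N_{m-1}$ within distance $2^{1-m}D$. Apply (i) to each link with

$$x_m=x+\sqrt{2(\log|N_m|+m)}.$$

The probability that any link fails is at most $2e^{-x^2/2}\sum_{m\ge1}e^{-m}\le2e^{-x^2/2}$. Otherwise, summing along links bounds the deviation at every net point by

$$\sum_{m\ge1}2^{1-m}D\sigma(2+x_m)\le C_AD\sigma(1+x).$$

The net points are dense in $\mathcal F$, and $\Lambda_t^\xi$ is continuous in $\xi$. The same bound therefore holds for $W$. □

### A.5 Exact Sampling

Changing logits by at most $y$ changes log-probabilities by at most $2y/T$. In both proofs below we take $\lambda_t=C_2\phi(n+t)/T$ for a large model constant $C_2$. Let $\sigma_k^2$ be the sum of $\lambda_t^2$ over block $k$. This block has $2^kn$ steps, and $\phi\le(k+2)^{L-1}/(2^kn)$ on it. Therefore

$$\sigma_k\le\frac{C_2(k+2)^{L-1}2^{-k/2}}{T\sqrt n}\le\frac{C\,(3/4)^k}{T\sqrt n}.\tag{9}$$

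*Proof of Theorem 3.4(a).* Choose $c'$ small enough that $2g\le c_0n$ and $g\sigma_k\le1/8$ for all $k$.

**Exactness and cost.** Fix any prompt, offset and history. By Lemma A.4, each increment of $\Lambda$ is at most $g\lambda_t\le1$, so $\Lambda\le2$ always. Let $P$ be the true conditional law of the block. A trial proposes $y$ with probability $P(y)e^{-\Lambda(y)}$ and then accepts with probability $e^{\Lambda(y)-2}$. It thus returns $y$ with probability $e^{-2}P(y)$.

The accepted block has law $P$, and the expected number of trials is $e^2$. The blocks meeting the first $K$ steps have total length at most $2K+n$.

**Reduction to a common proposal.** Fix the clean prompt. By Lemma A.3, $\rho>\beta$ except with probability $C\beta/g$. Condition on such an offset. Every member of

$$\mathcal F=\{\mu(\mathbf X+\boldsymbol\delta):\boldsymbol\delta\in\mathcal U(\beta)\}$$

then rounds to the same $\widehat\mu$, and so lies within $g$ of it. By Lemma A.4, the hypotheses of Lemma A.5 hold on $\mathcal F\cup\{\widehat\mu\}$ with the supremum metric, $\xi_*=\widehat\mu$ and $\xi_0=\mu(\mathbf X)$.

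To construct the nets, put $D=C_0\beta$. Lemma A.2 places $\mathcal F$ in the box $|\xi_\kappa-\mu_\kappa(\mathbf X)|\le D\omega_\kappa$. At most $C(m+1)^{d_k}$ coordinates have $2\omega_\kappa>2^{-m}$. Split the range of each into $2^{m+1}$ equal intervals. The resulting cells have diameter at most $2^{-m}D$. Choosing one point of $\mathcal F$ from each occupied cell gives $\log|N_m|\le C(m+1)^{d_k+1}$. Thus, in block $k$ and for every history,

$$\mathbb EW\le C\beta\sigma_k .$$

**One trial.** Condition also on the clean history before block $k$. Let $Y$ be the block obtained by using a trial's uniforms to draw every token from the surrogate. Evaluate $W$ and $\Lambda^{\xi_0}$ on $Y$. Call the trial *good* if

$$\max_t|\Lambda_t^{\xi_0}|\le\tfrac12,\qquad W\le\tfrac12,\qquad|\log U+2-\Lambda^{\xi_0}_{\rm end}|>W .$$

In a good trial, every perturbed run with this history keeps $\Lambda\le1$. All runs therefore propose $Y$, and the third condition makes their acceptance decisions equal.

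By Lemma A.5(i) with $\xi'=\xi_*$ and $x=1/(4g\sigma_k)$, the first condition fails with probability at most $2\exp(-1/(32g^2\sigma_k^2))$. By Markov's inequality, the second fails with probability at most $2\mathbb EW$. The third also fails with probability at most $2\mathbb EW$, because $\log U$ is independent of $Y$ and has density at most one.

**All trials and blocks.** Whether the clean run reaches a trial is independent of that trial's randomness. So the probability that it uses a bad trial in block $k$ is at most $e^2$ times the bound for one trial. If it never uses a bad trial, induction over blocks shows that all trajectories agree. The total failure probability is at most

$$\frac{C\beta}g+2e^2\sum_{k\ge0}\exp\Big(-\frac1{32g^2\sigma_k^2}\Big)+C\beta\sum_{k\ge0}\sigma_k .$$

By Equation 9, the $k$th exponential is at most $(\eta/2)^{B(16/9)^k}$, where $B\to\infty$ as $c'\to0$. For small $c'$, the middle term is therefore at most $\eta/2$, uniformly in $\eta$. The other two terms sum to at most $C'\beta/g$. Taking $\beta=\eta g/(2C')$ proves the claim. □

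*Proof of Theorem 3.4(b).* For each block, let the seed assign an independent unit exponential $E_y$ to every token string $y$ of the block's length. Output the string minimizing $E_y/P(y)$, where $P$ is the true conditional law. This decoder is exact.

Index the rules by $\mathcal U_i(\varepsilon)$, with $\mathsf d(\boldsymbol\delta,\boldsymbol\delta')=\|\boldsymbol\delta-\boldsymbol\delta'\|_R$. For $j\ge n$ we have $R_i(j)\le2R_i(n)(1+\log(j/n))$. Theorem 3.1 therefore gives the Lipschitz hypothesis of Lemma A.5. Take $\xi_*=\xi_0=\mathbf 0$ and

$$g=D=\varepsilon R_i(n)^{L-1}=c\eta T\sqrt n .$$

For small $c$, Equation 9 gives $D\sigma_k\le1$. A volume argument gives $|N_m|\le(1+2^{m+1})^d$. Integrating the tail bound of Lemma A.5(ii) yields $\mathbb Ee^W\le1+CD\sigma_k$ under the clean block law $P$.

Fix the clean history. The clean winner $Y$ and its value $\zeta=E_Y/P(Y)$ are independent, with $Y\sim P$ and $\zeta\sim\operatorname{Exp}(1)$. Given both, $E_y/P(y)-\zeta$ is exponential with rate $P(y)$ for each $y\ne Y$. Such a string can win under some perturbation only if

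$$E_y/P(y)\le\zeta e^{W(Y)+W(y)}.$$

This event has conditional probability at most $\zeta P(y)(e^{W(Y)+W(y)}-1)$. Summing over $y$ and taking expectations bounds the failure probability in block $k$ by

$$(\mathbb Ee^W)^2-1\le CD\sigma_k .$$

By Equation 9, the sum over all blocks is at most $\eta$ when $c$ is small. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Position and Magnitude

With attention matrix $P$, the averaging model maps its input sequence through the linear map $(I+P)^L$.

*Proof of Theorem 4.1(a).* For $j>i$, put $N_j=\lceil(j-1)/c_\alpha\rceil$ and $N'_j=\min(N_j,j-i)$. Let row $j$ of $P^\circ$ be uniform on $N_j$ predecessors that include $i,\dots,i+N_j'-1$. For $2\le j\le i$, use all predecessors.

Let $P$ be the mean of $P^\circ$ and uniform attention. Its weights are positive and satisfy A4, and the scores $\log P(j,w)$ realize it. Since $I+P\ge(I+P^\circ)/2$ entrywise, it suffices to prove

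$$v_\ell(j):=(I+P^\circ)^\ell(j,i)\ge8^{-\ell}\psi_\ell(j-1),\qquad j\ge i,\ \ell\ge1 .$$

The case $j=i$ follows from $\psi_\ell\le1$. For $j>i$, we have $c_\alpha N_j\le j-1+i_*$, so

$$v_\ell(j)\ge1/N_j\ge\psi_1(j-1)/2 .$$

This settles $\ell=1$. It also settles $j-1\le2i$, where $\psi_1(j-1)\ge c_\alpha/(2i_*)\ge\psi_\ell(j-1)/2$.

In the remaining case $N_j'\ge N_j/2$. The function $\psi_\ell$ is constant on $[0,i_*]$, and $x\psi_\ell(x)$ is nondecreasing. Hence $\psi_\ell(x+i_*)\ge\psi_\ell(x)/2$. The induction hypothesis, monotonicity of $\psi_\ell$ and Equation 6 now give

$$8^\ell v_{\ell+1}(j)\ge\frac1{2N_j}\sum_{s=0}^{N_j'-1}\psi_\ell(s)\ge\frac1{4N_j}\sum_{s=0}^{N_j-1}\psi_\ell(s)\ge\frac{\psi_{\ell+1}(c_\alpha N_j)}4\ge\frac{\psi_{\ell+1}(j-1)}8.\qquad\square$$

When $c_\alpha=1$, this construction is uniform attention for every $i$. The first inequality in Equation 8 is then an equality, and its sum is at least $R_i(j)^{k-1}/(k-1)!$. So the averaging model's matrix $G=(I+P)^L$ satisfies

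$$G(j,i)\ge c_L\frac{R_i(j)^{L-1}}{j-1},\qquad j>i,\qquad c_L=\frac{16^{-L}}{(L-1)!}.\tag{10}$$

*Proof of Theorem 4.1(b).* Consider the prompts $\mathbf X_s=s(1,\dots,1,0)$. The first logit difference is $sG_0$, where $G_0=\sum_{i<n}G(n,i)$. We have $G_0\ge1$, and Equation 10 gives $G_0\ge c_L\|\mathbf X_1\|_R/n$.

The prompts with $s=\pm2\gamma/G_0$ are admissible and force different first tokens for every seed. The segment between them has $\|\cdot\|_R$-length at most $4\gamma n/c_L$. Divide it into $N=\lceil4\gamma n/(c_L\beta)\rceil$ pieces of length at most $\beta$.

For every seed, the endpoints of some piece have different outputs. Stability thus implies $N\eta\ge1$. In particular $N\ge2$, so $N\le8\gamma n/(c_L\beta)$. Combining these inequalities gives $\beta\le8\eta\gamma n/c_L$. □

*Proof of Theorem 4.1(c).* Both tokens are embedded as zero, so generated tokens are independent. On the zero prompt they are fair bits. On $\boldsymbol\delta$, Equation 10 shows that each of the first $n$ bits has log-odds at least

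$$y=\min\Big\{\frac1{\sqrt n},\ \frac{c_L\|\boldsymbol\delta\|_R}{2nT}\Big\}.$$

Let $2r+1$ be the largest odd integer at most $n$. For $2r+1$ independent bits of mean $p$, the probability of a majority of ones has derivative

$$(2r+1)\binom{2r}r\big(p(1-p)\big)^r .$$

This is at least $c\sqrt n$ when $|p-1/2|\le1/(4\sqrt n)$. Majority is monotone in every bit, so its probabilities under the two prompts differ by at least $c'y\sqrt n$. Any coupling of the outputs disagrees with at least this probability. □

### B.2 Standard Decoders

*Proof of Proposition 4.2(a).* We build a delayed sigma–delta modulator. Take one layer of uniform attention, $\mathbf V=1$, $f(u,b)=b$ and $\mathcal X=[-3,3]$. Embed two tokens as $1$ and $-\sqrt2$, with logits $0$ and $h^{(1)}$ respectively.

Let $x_j$ be the embeddings of the clean prompt and its greedy continuation, and put $S_j=\sum_{w\le j}x_w$. For $j\ge n$, the decoder chooses $x_{j+1}=1$ if $S_{j-1}<0$, and $x_{j+1}=-\sqrt2$ if $S_{j-1}>0$. A generated upward step ends at a value of at most $2$, and a downward step at a value of at least $-2\sqrt2$. Hence $(S_j)$ is bounded.

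We may assume $\varepsilon\le1$. Suppose both perturbations $\delta_i=\pm\varepsilon$ preserve the trajectory. They shift every $S_j$ with $j\ge n-1$ by $\pm\varepsilon$, so $|S_j|\ge\varepsilon$ for all such $j$.

By boundedness, there are $n<j<j'$ with $x_j=x_{j'}$ and $|\zeta|<\varepsilon$, where $\zeta=S_{j'}-S_j$. Then $S_{j'-1}=S_{j-1}+\zeta$ has the same sign as $S_{j-1}$. Thus $x_{j+1}=x_{j'+1}$, and the pair $(j+1,j'+1)$ has the same properties with the same $\zeta$. By induction,

$$S_{j+r(j'-j)}=S_j+r\zeta\qquad\text{for all }r\ge0 .$$

Boundedness forces $\zeta=0$. But $\zeta$ is a nonempty sum of terms equal to $1$ or $-\sqrt2$, which cannot vanish. This is a contradiction. □

*Proof of Proposition 4.2(b).* By Equation 10, the two next-token laws at step $t$ have total-variation distance at least $a/(n+t)$, for some $a\in(0,1)$ depending on $\boldsymbol\delta$, $T$ and $L$. The seed for step $t$ is independent of earlier steps. Given agreement so far, the runs therefore disagree at step $t$ with at least this probability. They agree forever with probability at most

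$$\prod_{t\ge0}\Big(1-\frac a{n+t}\Big)=0.\qquad\square$$
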